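# Global Convergence and an Order Barrier for Newton-Like Methods on Gradient Operators with $F'=Q(F)$ and Radially Convex $Q^{-1}$

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider gradient operators $F$ on a real Hilbert space which satisfy $F'(x)=Q(F(x))$, where $Q$ is known and positive definite and $Q^{-1}$ is convex along rays from the origin. Mild conditions are imposed on the range of $F$ and on the level sets of its potential. Evaluating $Q$ at half the residual then turns Newton's method into an iteration which converges from every starting point, without damping. The convergence is cubic if $F''$ is Lipschitz at the solution. More generally, we determine exactly which quadrature rules with positive weights give a Newton-like method that converges globally on this whole class. The midpoint rule is the only such rule with one node, and none has order above three. All remaining rules, including the Gauss and composite midpoint rules with two or more nodes, produce cycles in some finite dimension.

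**Keywords**—Autonomous differential equation, Inexact Newton-like method, Global convergence, Order barrier, Quadrature rule, Hilbert space.

## 1. INTRODUCTION

Let $D$ be an open convex subset of a real Hilbert space $H$. We wish to compute a solution $x^*$ of

$$F(x)=0, \tag{1}$$

where $F:D\to H$ satisfies an autonomous differential equation

$$F'(x)=Q(F(x)),\qquad (x\in D), \tag{2}$$

with a known operator function $Q$.

Building on [2,3], Argyros [1] studied inexact Newton-like methods under a Hölder condition on $F''$ at $x^*$. He observed that (2) supplies $F'(x^*)=Q(0)$ and $F''(x^*)$ before $x^*$ is known, and used them to compute a radius of convergence. But (2) also supplies the derivative $Q(\theta F(x))$ at the unknown point where the residual has shrunk by a factor $\theta$. We ask whether these derivatives, used in the iteration itself, can remove the restriction on the starting point.

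If $F$ is a diffeomorphism onto a convex set, then

$$x^*=x-\int_0^1Q(tF(x))^{-1}F(x)\,dt. \tag{3}$$

A *rule* consists of nodes $0\le\theta_1<\dots<\theta_n\le1$ and weights $w_j>0$ with $\sum w_j=1$. Applied to (3), it gives the Newton-like method

$$x_{i+1}=x_i+s_i,\qquad s_i=-W(F(x_i))F(x_i),\qquad W(y)=\sum_{j=1}^nw_jQ(\theta_jy)^{-1}. \tag{4}$$

The single node $1$ gives Newton's method. The single node $1/2$ gives, at the same cost,

$$x_{i+1}=x_i-Q\left(\tfrac12F(x_i)\right)^{-1}F(x_i),\qquad(i\ge0). \tag{5}$$

We write $F\in\mathcal C$ if (1) has a solution, (2) holds, and the following conditions are met.

* **(C1)** $F=\nabla f$ with $f\in C^2(D)$, every $F'(x)$ is positive and boundedly invertible, and the sets $\{x\in D:f(x)\le c\}$ are closed in $H$.
* **(C2)** $\Omega=F(D)$ is convex, and $F'(x)$ and $F'(x)^{-1}$ are bounded on each of these sets.
* **(C3)** For all $y\in\Omega$ and $z\in H$, the function $t\mapsto\langle Q(ty)^{-1}z,z\rangle$ is convex on $[0,1]$.

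Closedness is automatic if $D=H$. In finite dimension (C1) implies (C2), because the level sets are compact and $\Omega$ is the interior of the domain of the conjugate function [4, Theorem 26.5]. Condition (C3) holds whenever $Q$ is concave, and in particular for the example of [1].

We prove that (4) converges for every $F\in\mathcal C$ and every $x_0\in D$ if and only if

$$\sum_{j=1}^nw_j\theta_j=\frac12 \tag{6}$$

and

$$\sum_{j=l}^nw_j(2\theta_j-\theta_l)\le1-\theta_l,\qquad(1\le l\le n). \tag{7}$$

Method (5) satisfies both conditions. Thus one sample of the integrand in (3) per step suffices, with no control of the quadrature error, whereas a more accurate rule can destroy convergence.

Third-order methods have been derived from quadrature rules before, for systems in [5] and through the inverse function in [6]. Those results are local, as are [1–3] and the optimal radii of [7]. The classical global theorems for undamped iterations either use a partial ordering [8, Section 13.3] or treat one real equation [9].

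Our proof exhibits (4) as an iteration $x\mapsto x-\nabla k(\nabla f(x))$. Such iterations are the subject of Maddison, Paulin, Teh and Doucet [10], the closest earlier work, where $k$ is convex and a convexity relation between $k$ and the conjugate of $f$ is assumed. Passing from that relation to a descent inequality is standard there and in d.c. programming [11]. What is new here is that (4) has this form, with $k$ not necessarily convex, that (6),(7) produce the relation, and that they are also necessary for convergence. Seeking counterexamples with cyclic symmetry, so that a cycle becomes a linear equation, is an idea used for the heavy-ball method in [12].

## 2. CONVERGENCE ANALYSIS

We attach to a rule the kernel

$$\rho(\beta)=1-\beta-\sum_{\theta_j>\beta}w_j(2\theta_j-\beta).$$

It is affine and nonincreasing between nodes, jumps upward by $w_j\theta_j$ at $\theta_j$, and equals $1-\beta$ for $\beta\ge\theta_n$. Condition (7) says that its left limits at the nodes are nonnegative. Hence (7) is equivalent to $\rho\ge0$ on $(0,1)$.

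For $h\in C^2[0,1]$, Taylor's formula $h(t)=h(0)+h'(0)t+\int_0^1(t-\beta)_+h''(\beta)\,d\beta$ gives

$$h(1)-\sum_jw_j\left[h(\theta_j)+\theta_jh'(\theta_j)\right]=h'(0)\Big(1-2\sum_jw_j\theta_j\Big)+\int_0^1\rho(\beta)h''(\beta)\,d\beta. \tag{8}$$

Condition (7) with $l=n$ forces $\theta_n<1$. Together with (6) it also forces $\theta_1>0$, since otherwise $\rho(\beta)=-w_1\beta$ for small $\beta>0$.

Let $F\in\mathcal C$, and normalize $f(x^*)=0$, so that $f\ge0$. Being strictly monotone and locally invertible, $F$ has a $C^1$ inverse $G$ on the open set $\Omega$, and $G'=Q^{-1}$. For a rule satisfying (6),(7), define on $\Omega$

$$g(y)=\langle G(y),y\rangle-f(G(y)),\qquad k(y)=\sum_jw_j\theta_j^{-2}f(G(\theta_jy))\ge0. \tag{9}$$

Since $G'$ is self-adjoint, the chain rule gives

$$\nabla g(y)=G(y),\qquad\nabla k(y)=W(y)y. \tag{10}$$

**LEMMA 1.** *If $F\in\mathcal C$ and (6),(7) hold, then $g-k$ is convex on $\Omega$.*

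**PROOF.** Let $0<\varepsilon<\theta_1$. A backward difference quotient of a convex function does not exceed its derivative. Hence (8) gives

$$\sum_jw_j\left[h(\theta_j)+\theta_j\frac{h(\theta_j)-h(\theta_j-\varepsilon)}{\varepsilon}\right]\le h(1) \tag{11}$$

for convex $h\in C^2[0,1]$. By uniform approximation, (11) holds for all continuous convex $h$.

For $0<\theta\le1$ put $g_\theta(y)=\theta^{-2}g(\theta y)$. Then

$$\nabla^2g_\theta(y)=Q(\theta y)^{-1},\qquad g_\theta(y)+\theta\,\partial_\theta g_\theta(y)=\theta^{-2}f(G(\theta y)).$$

By (C3) and (11), the function

$$g-\sum_jw_j\left[g_{\theta_j}+\theta_j\frac{g_{\theta_j}-g_{\theta_j-\varepsilon}}{\varepsilon}\right]$$

has a nonnegative Hessian, so it is convex. It tends pointwise to $g-k$ as $\varepsilon\to0$. ∎

We state the convergence theorem for inexact steps,

$$\|x_{i+1}-x_i-s_i\|\le v_i\|s_i\|,\qquad(i\ge0), \tag{12}$$

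with $s_i$ as in (4). Method (4) itself is the case $v_i=0$, and requires none of the constants below to be known.

**THEOREM 1.** *Let $F\in\mathcal C$, let (6),(7) hold, and let $x_0\in D$ be arbitrary. Put $\Psi(x)=f(x)+k(F(x))$. Choose $\mu,M>0$ with $\mu I\le F'\le MI$ on $D_0=\{x\in D:f(x)\le\Psi(x_0)\}$, and set $\kappa=M/\mu$. Suppose that (12) holds with $v_i\le1/(6\kappa(1+\kappa))$.*

(a) *The iterates remain in $D_0$ and converge to $x^*$, with*

$$\frac\mu2\|x_i-x^*\|^2\le\Psi(x_i)\le\Big(1-\frac1{2\kappa}\Big)^i\Psi(x_0). \tag{13}$$

(b) *Suppose also that $F$ is twice differentiable near $x^*$, with $\|F''(x)-F''(x^*)\|\le m\|x-x^*\|^\lambda$ for some $m\ge0$ and $\lambda\in(0,1]$. Then there is a constant $C$ such that, for all large $i$,*

$$\|x_{i+1}-x^*\|\le C\left(v_i+\|x_i-x^*\|^{1+\lambda}\right)\|x_i-x^*\|. \tag{14}$$

*In particular, (4) then has Q-order at least $2+\lambda$.*

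**PROOF.** Let $x\ne x^*$ satisfy $\Psi(x)\le\Psi(x_0)$. Put $y=F(x)$, $s=-W(y)y$ and $\sigma=\langle W(y)y,y\rangle>0$.

For $0\le t\le1$, the function $g-tk=(1-t)g+t(g-k)$ is convex by Lemma 1. By (10), its gradient at $y$ is $x+ts$. If $x+ts\in D$ and $z=F(x+ts)$, we therefore have

$$g(z)-tk(z)\ge g(y)-tk(y)+\langle x+ts,z-y\rangle.$$

Inserting the definition of $g$, we obtain

$$f(x+ts)+tk(z)\le f(x)+tk(y)-t\sigma.$$

So the segment $[x,x+s]$ meets the open set $D$ only within the closed set $D_0$. By connectedness it lies in $D_0$, and

$$\Psi(x+s)\le\Psi(x)-\sigma. \tag{15}$$

The function

$$f(G(\tau y))=\int_0^\tau t\langle Q(ty)^{-1}y,y\rangle\,dt$$

increases with $\tau$. Thus $G(\tau y)\in D_0$ for $0\le\tau\le1$, so that $M^{-1}I\le W(y)\le\mu^{-1}I$. The same bounds hold for $W(F(x'))$ at every $x'\in D_0$. Moreover, $f(G(\tau y))\le\tau^2\|y\|^2/(2\mu)$. Consequently,

$$\|y\|\le M\|s\|,\qquad\mu\|s\|^2\le\sigma,\qquad\Psi(x)\le\|y\|^2/\mu\le\kappa\sigma. \tag{16}$$

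Now let $x=x_i$, and let $x'\in D_0$ lie on the segment from $x+s$ to $x_{i+1}$. Since $D_0$ is convex, $\|F(x')\|\le\|y\|+2M\|s\|\le3M\|s\|$. Hence

$$\|\nabla\Psi(x')\|=\|F(x')+F'(x')W(F(x'))F(x')\|\le3(1+\kappa)M\|s\|.$$

Integrating from $x+s$ to $x'$ and using (15),(16), we get

$$f(x')\le\Psi(x')\le\Psi(x)-\sigma+3\kappa(1+\kappa)v_i\sigma\le\Psi(x)-\sigma/2.$$

Every such $x'$ is therefore interior to $D_0$, and the whole segment lies in $D_0$. Taking $x'=x_{i+1}$ and using (16) gives the right inequality in (13) by induction. The left one follows from $F'\ge\mu I$ on $D_0$.

For (b), write $e=x-x^*$. Near $x^*$ we have $e=Q(0)^{-1}y+O(\|y\|^2)$ and

$$Q(y)=F'(x)=F'(x^*)+F''(x^*)e+O(\|e\|^{1+\lambda}).$$

Hence $Q(y)^{-1}$ is an affine function of $y$ up to $O(\|y\|^{1+\lambda})$. By (6) the rule integrates affine functions exactly, so (3) gives $x+s-x^*=O(\|e\|^{2+\lambda})$. Since $s=O(\|e\|)$, estimate (14) follows. ∎

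We now show that no other rule converges globally on $\mathcal C$.

**THEOREM 2.** *Suppose that a rule violates (6) or (7). Then there are $N\ge1$ and $F\in\mathcal C$, with $D=\Omega=\mathbf R^N$, for which (4) has a nonconstant periodic orbit. If (7) is violated, $F$ can be taken of class $C^\infty$.*

**PROOF.** Call a function $g\in C^2(\mathbf R^N)$ *admissible* if $\nabla g(0)=0$ and, for all $y,z$, the function $t\mapsto\langle\nabla^2g(ty)z,z\rangle$ is nonnegative and convex on $[0,\infty)$. Admissibility is preserved by sums and by linear substitutions.

If $g$ is admissible and $\nabla^2g\ge I$, then $\nabla g$ is a diffeomorphism of $\mathbf R^N$. Its inverse $F$ belongs to $\mathcal C$, with $x^*=0$ and $Q=(\nabla^2g)^{-1}$. Method (4) sends $\nabla g(y)$ to $\nabla g(y)-Sg(y)$, where

$$Sg(y)=\sum_jw_j\nabla^2g(\theta_jy)y$$

depends linearly on $g$.

*Step 1. Endpoint nodes.* If $\theta_n=1$, let $h_0(t)=t^q$. If $\theta_1=0$ and (7) holds, let $h_0(t)=(1-|t|)_+^q$. In either case, for large even $q$,

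$$\sum_j w_jh_0(\theta_j)>\frac2{q+1}=2\int_0^1h_0(t)\,dt.$$

So for some $\tau>0$, the even function $h=1+\tau h_0$ satisfies $\sum w_jh(\theta_j)=2\int_0^1h$. Take $N=1$, $g''=h$ and $g'(0)=0$. Then (4) exchanges $g'(1)$ and $-g'(1)$.

In all remaining cases $\theta_n<1$. Index the standard basis $e_j$ of $\mathbf R^N$ modulo $N$, let $Re_j=e_{j+1}$, and put $\mathbf 1=\sum e_j$. We claim that there are $a_1,a_2>0$, depending only on the rule, with the following property. For every $N\ge3$ and all large $K$, there is an admissible $R$-invariant function $g_1$ with

$$\nabla g_1(e_0)=-a_1Ke_1+O(1),\qquad Sg_1(e_0)=-(a_1+a_2)Ke_1+O(1), \tag{17}$$

where $O(1)$ refers to $K\to\infty$.

*Step 2. Proof of (17) when (7) fails.* Choose $0<\beta_1<\beta_2<1$ with $\rho<0$ on $[\beta_1,\beta_2]$. The convex function

$$u_0(\xi,\zeta)=\max\{0,\ \xi-\zeta-\beta_1,\ 2\xi-\beta_1-\beta_2\}$$

has $\partial_\zeta u_0(t,0)=-1$ for $\beta_1<t<\beta_2$, and $\partial_\zeta u_0(t,0)=0$ for $t\notin[\beta_1,\beta_2]$. Let $u$ be a mollification of $u_0$ at a small scale. It is smooth and convex, and it vanishes on the convex set $V=\{\xi<\beta_1/3,\ \zeta>-\beta_1/3\}$, which is a neighborhood of $0$. Put

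$$p(y)=\int_0^1(1-t)t^{-4}u(ty)\,dt,\qquad(y\in\mathbf R^2).$$

This function is smooth and vanishes on $V$. A change of variable gives

$$\nabla^2p(\theta y)=\int_0^\theta(\theta-t)t^{-2}\nabla^2u(ty)\,dt,\qquad(\theta\ge0),$$

so $p$ is admissible. Apply this identity to $y$, use $\nabla^2u(ty)y=\frac d{dt}\nabla u(ty)$, and integrate by parts:

$$\nabla^2p(\theta y)y=\int_0^\theta(2\theta-t)t^{-3}\nabla u(ty)\,dt.$$

Since $\nabla p(y)=\int_0^1(1-t)t^{-3}\nabla u(ty)\,dt$, it follows that

$$\nabla p(y)-Sp(y)=\int_0^1\rho(t)t^{-3}\nabla u(ty)\,dt. \tag{18}$$

Denote the second components of $\nabla p$ and of $\nabla p-Sp$ at $(1,0)$ by $-a_1$ and $a_2$. As the mollification scale tends to zero, dominated convergence gives

$$a_1\to\int_{\beta_1}^{\beta_2}(1-t)t^{-3}\,dt>0,\qquad a_2\to-\int_{\beta_1}^{\beta_2}\rho(t)t^{-3}\,dt>0.$$

Fix a scale at which both are positive, and set

$$g_1(y)=\sum_{j\bmod N}p(y_j,Ky_{j+1}).$$

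Near the segment $[0,e_0]$, all terms except the one with $j=0$ vanish. This gives (17).

*Step 3. Proof of (17) when (7) holds and (6) fails.* Condition (7) with $l=1$ shows that $\bar\theta=\sum w_j\theta_j<1/2$. By Step 1 we may assume $\theta_1>0$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and

$$\psi''(t)=(1-t)_+\quad(t\ge0),\qquad\psi''(t)=(1+Kt)_+\quad(t\le0).$$

Then $g_1(y)=\sum_j\psi(y_j-Ky_{j+1})$ is admissible. For $K^2\theta_1\ge1$ we have

$$\nabla g_1(e_0)=\frac12(e_0-Ke_1)-\frac1{2K}(e_{-1}-Ke_0),\qquad Sg_1(e_0)=(1-\bar\theta)(e_0-Ke_1).$$

So (17) holds with $a_1=1/2$ and $a_2=1/2-\bar\theta$.

*Step 4. Closing the cycle.* Fix $N>(a_1+a_2)/\min\{a_1,a_2\}$, and put

$$g_2(y)=g_1(y)+\frac12\|y\|^2+\frac c2\langle\mathbf 1,y\rangle^2,$$

with $c$ determined by $\langle Sg_2(e_0),\mathbf 1\rangle=0$. By (17), $c=(a_1+a_2)K/N+O(1)$, which is positive for large $K$. The vector

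$$d=Sg_2(e_0)-(I-R)\nabla g_2(e_0)=K\Big(\frac{a_1+a_2}N\mathbf 1-a_2e_1-a_1e_2\Big)+O(1)$$

has coordinate sum zero. Fix $K$ so large that $d_1,d_2<0$ and all other coordinates of $d$ are positive.

The equation $(I-R)b=d$, that is, $b_j-b_{j-1}=d_j$, has a solution. The sequence $b_j$ decreases from $j=0$ to $j=2$ and then increases up to $j=N$. So $b_0$ is its strict maximum. Adding a multiple of $\mathbf 1$, we arrange that $b_0>0>b_j$ for $j\ne0$.

Choose a smooth function $\chi$ which vanishes on $(-\infty,\theta_nb_0]$, has a convex nonnegative second derivative, and satisfies $\chi'(b_0)=1$. This is possible because $\theta_n<1$. Then

$$g_3(y)=\sum_{j\bmod N}\chi(\langle R^jb,y\rangle)$$

is admissible and $R$-invariant, with $\nabla g_3(e_0)=b$ and $Sg_3(e_0)=0$.

The sum $g=g_2+g_3$ is admissible, has $\nabla^2g\ge I$, and satisfies $(I-R)\nabla g(e_0)=Sg(e_0)$. By $R$-invariance,

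$$\nabla g(e_i)-Sg(e_i)=\nabla g(e_{i+1})\qquad\text{for all }i.$$

Hence $x_i=\nabla g(e_i)$ is an orbit of (4) with period $N$. Whenever (7) fails, all the functions used are smooth, and so is $F$. ∎

**REMARK 1.** If (7) fails and $\theta_n<1$, the cycle can be made attracting, so that failure occurs on an open set of starting points.

To see this, put $z_0=e_0$ and $z_l=\eta e_0-e_l$ for $l\ne0$, with $\eta>0$. Add to $g$ the function $g_4(y)=\sum_{j,l}\chi_l(\langle R^jz_l,y\rangle)$. Here $\chi_l$ is smooth and vanishes to the left of $(1-\delta)\langle z_l,e_0\rangle$, while $\chi_l''$ is convex and equals $\Lambda$ at $\langle z_l,e_0\rangle$. For small $\delta$, $Sg_4$ vanishes near $e_0$ and $\nabla g_4(e_0)=O(\Lambda\delta)$. Replacing $b$ by $b-\nabla g_4(e_0)$ therefore restores the cycle, and now $\nabla^2g(e_i)=\Lambda(I+O(\eta))+O(1)$.

The symmetric matrices

$$T_i=(Sg)'(e_i)=\sum_jw_j\,\frac{d}{d\theta}\big[\theta\nabla^2g(\theta e_i)\big]_{\theta=\theta_j}$$

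do not depend on $\eta,\Lambda,\delta$. They satisfy $T_i\ge I$, since $\nabla^2g\ge I$ is nondecreasing along rays. The derivative of the $N$-fold iteration map is

$$\prod_i\left(I-T_i\nabla^2g(e_i)^{-1}\right)=I-\Lambda^{-1}\Big(\sum_iT_i+O(\eta)\Big)+O(\Lambda^{-2}).$$

Its norm is less than one if we choose $\eta$ small, then $\Lambda$ large, and then $\delta$ small.

**COROLLARY 1.**

(a) *For $0\le\theta\le1$, the iteration $x\mapsto x-Q(\theta F(x))^{-1}F(x)$ converges globally for all $F\in\mathcal C$ if and only if $\theta=1/2$.*

(b) *If (4) converges globally for all $C^\infty$ operators in $\mathcal C$, then its order is at most three on one of them.*

(c) *Every Gauss rule and every composite midpoint rule with $n\ge2$ nodes has an attracting cycle for some $C^\infty$ operator in $\mathcal C$. For $H=\mathbf R$, however, the composite midpoint rules converge globally on $\mathcal C$.*

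**PROOF.** Part (a) is the case $n=1$ of Theorems 1 and 2.

In (b), condition (7) holds by Theorem 2. Thus $\rho\ge0$, and $\rho>0$ on $(\theta_n,1)$. Taking $h(t)=t^2$ in (8) gives $\sum w_j\theta_j^2<1/3$. Let $F\in\mathcal C$ be the inverse of $y\mapsto y+y^3/3$. Then (4) reads

$$x_{i+1}=\Big(\frac13-\sum_jw_j\theta_j^2\Big)F(x_i)^3,$$

which has order exactly three.

For (c), Gauss rules with $n\ge2$ have $\sum w_j\theta_j^2=1/3$, so they violate (7) by the argument just given. For the composite midpoint rule, $w_j=1/n$ and $\theta_j=(2j-1)/(2n)$, and (7) with $l=n$ reduces to $n\le1$. Remark 1 applies to both families.

On the real line, the composite midpoint rule does not overestimate the integral of the positive convex function $1/Q(ty)$. By (3), the iterates move monotonically toward $x^*$. Their limit is a fixed point of (4), and hence equals $x^*$. ∎

**REMARK 2.** For rules which satisfy (7) but violate (6), our counterexamples have a nondifferentiable $Q$. We do not decide whether some of these rules converge for all smooth operators in $\mathcal C$. The barrier in Corollary 1(b) does not depend on this question.

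## 3. APPLICATIONS

Suppose that $Q$ is concave, meaning that $y\mapsto\langle Q(y)\xi,\xi\rangle$ is concave for every $\xi$. Then

$$\langle Q(y)^{-1}z,z\rangle=\sup_\xi\left\{2\langle z,\xi\rangle-\langle Q(y)\xi,\xi\rangle\right\}$$

is a supremum of convex functions, so (C3) holds. This test does not involve $x^*$. The following equations illustrate it.

**EXAMPLE 1.** Take the example of [1], namely $F(x)=e^x-1$ and $Q(y)=1+y$, for which a radius of about $0.565$ is reported there. On $D=\mathbf R$, method (5) becomes

$$x_{i+1}=x_i-2\tanh(x_i/2),$$

which for this equation coincides with Halley's method. From $x_0=-10$ it produces

$$-8.000,\quad-6.002,\quad-4.011,\quad-2.083,\quad-0.526,\quad-1.18\cdot10^{-2},\quad-1.36\cdot10^{-7}.$$

Newton's method jumps to $e^{10}-11$ and then decreases by less than one per step. It needs more than $22{,}000$ steps to return.

**EXAMPLE 2.** Let $c\in\mathbf R^N$ have positive coordinates with sum less than one, and let

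$$f(x)=\log\Big(1+\sum_je^{x_j}\Big)-\langle c,x\rangle.$$

Then (1) is the likelihood equation of the multinomial distribution, and

$$Q(y)=\operatorname{diag}(c+y)-(c+y)(c+y)^T$$

is concave. Already for $N=1$ and $c=1/2$, Newton's method is $x\mapsto x-\sinh x$, which diverges for $|x_0|\ge2.18$. By Theorem 1, method (5) converges cubically from every starting point, for all $N$ and $c$.

**EXAMPLE 3.** Let $H$ be the space of real symmetric matrices of a given size, with the trace inner product. For a positive definite matrix $A$, the operator $F(X)=e^X-A$ is the gradient of $\operatorname{tr}(e^X-AX)$. It satisfies (2) with

$$Q(Y)U=\int_0^1(A+Y)^tU(A+Y)^{1-t}\,dt.$$

Lieb's theorem [13] states that, for $0\le t\le1$ and symmetric $U$, the function $B\mapsto\operatorname{tr}(B^tUB^{1-t}U)$ is concave on positive definite matrices. Hence $Q$ is concave. Method (5) therefore converges cubically to $\log A$ from every symmetric $X_0$, whether or not $X_0$ commutes with $A$.
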